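# The Price of Low Dimensionality: Under ETH, Training Ternary Networks with Two Hidden Layers Is Triply Exponential in the Input Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganian, Sommer and Sorge (ICLR 2026) studied the training of ReLU networks whose numbers take only $d$ integer values. They proved fixed-parameter tractability when the input dimensionality $\alpha$ and the output dimensionality are combined with width or treewidth. We determine what happens when depth replaces these two measures. Tractability survives, but for $d\ge3$ its cost becomes triply exponential. For every fixed $d\ge 3$ and every fixed number of at least two hidden layers, single-output networks can be trained in time $2^{2^{(d+\varepsilon)^\alpha}}n^{\mathcal O(1)}$, and under the Exponential Time Hypothesis (ETH) they cannot be trained in time $2^{2^{(d-\varepsilon)^\alpha}}n^{\mathcal O(1)}$. The architecture is part of the input and need not be fully connected. For $d=2$, the same task takes only $2^{\mathrm{poly}(\alpha)}n^{\mathcal O(1)}$ time. For fixed $d\geq3$, we also show that the doubly exponential running time of the known treewidth algorithms is necessary under ETH. Unconditionally, we show that the worst-case number of non-zero weights a neuron needs on $p$ data points is $p^{(1/2+o(1))p}$.

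## 1 Introduction

Low-dimensional data does not make real-valued neural networks easy to train: the problem is NP-hard with two inputs and one hidden layer (Froese & Hertrich, 2023). Ganian, Sommer & Sorge (2026) discovered that *quantized* networks behave differently. In their model, all weights, biases and activations come from an interval of $d$ integers, and the task is the following (see Section 2 for definitions).

> **$d$-QUANTIZED RELU-ACTIVATED NEURAL NETWORK TRAINING ($d$-QNNT)**
>
> **Input:** An architecture $G$ having $\alpha$ inputs and $\omega$ outputs, a multiset $\mathcal D$ of data points, and an integer $\ell$.
>
> **Output:** Quantized weights and biases for $G$ that miss at most $\ell$ points of $\mathcal D$, if they exist.

They proved that $d$-QNNT is fixed-parameter tractable (FPT) w.r.t. $\alpha+\mathsf{tw}+\omega$ and w.r.t. $\alpha+\mathsf{tw}+\ell$, where $\mathsf{tw}$ is the treewidth of $G$. Both algorithms are doubly exponential in the parameter. Both rest on a sparsity lemma: on $p$ distinct input vectors, no neuron needs more than $(dp)^{\mathcal O(p)}$ non-zero incoming weights.

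How far can these results be improved? Their lower bounds show that depth cannot replace treewidth in the second parameterization, but they do not decide this for the first. They also leave open whether the running times and the sparsity bound must be so large. We answer these three questions for every fixed $d\geq 3$.

**Contributions.** Table 1 summarizes the dependence on $\alpha$. Throughout, $h$ is the number of hidden layers and $n$ is the instance size.

| | $h=0$ | $h=1$ | fixed $h\ge2$ |
|---|---|---|---|
| $d=2$ | $2^{\mathcal O(\alpha)}$ | $2^{\mathrm{poly}(\alpha)}$ | $2^{\mathrm{poly}(\alpha)}$ |
| fixed $d\ge3$ | $2^{\mathcal O(\alpha)}$ | $2^{2^{\Theta(\alpha)}}$ | $2^{2^{(d\pm o(1))^\alpha}}$ |

*Table 1: Training time for $\omega=1$, up to a factor $n^{\mathcal O(1)}$. The column $h=0$ is brute force. The last two entries for $d\ge3$ are tight under ETH, and the others are upper bounds.*

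Our **first and main contribution** is a triply exponential lower bound. For every fixed $d\ge3$, exact training with one output and two hidden layers is NP-hard with only $\mathcal O(\log n)$ data points and $(1+o(1))\log_d\log n$ inputs. Under ETH, this excludes time $2^{2^{(d-\varepsilon)^\alpha}}n^{\mathcal O(1)}$ (Theorem 1). Under the same hypothesis, our method gives two more bounds:

- If $d=2^b$ is part of the input, the dependence on the bit-width $b$ is triply exponential already for eight inputs (Theorem 2).
- For fixed $d\geq3$, the dependence on $p$ cannot be $2^{p^{o(p)}}$ (Theorem 3).

As our **second contribution**, we match these bounds. We show that $d$-QNNT is FPT w.r.t. $\alpha+\omega+h$, with a running time that makes the base $d$ in Theorem 1 optimal (Theorem 6). This settles the bounded-depth case of the main open question of Ganian et al., which concerns the parameter $\alpha+\omega$. Faster algorithms exist for $h=1$ and for $d=2$ (Theorems 7 and 8), so Theorem 1 needs both the second hidden layer and the third quantization level.

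Our **third contribution** concerns the results of Ganian et al. themselves, again for fixed $d\ge3$. Under ETH, the doubly exponential dependence on the combined parameter in their two treewidth algorithms is unavoidable (Theorem 4). The optimal bound in their sparsity lemma is $p^{(1/2+o(1))p}$ (Theorem 5).

**Technical Overview.** A data set with $\mathcal O(\log n)$ points is too small to describe a hard instance, so the instance must be stored in the architecture. The difficulty is that training can ignore most of an architecture by setting weights to zero. We use the data only to prevent this.

We first show that a single output neuron can enforce a system of linear equations over the integers. The unknowns are entries of tables, and each table is addressed by a subset of the inputs. We then use a de Bruijn sequence to fit a chain of $d^{(1-o(1))\alpha}$ multiplications into such tables. The chain forces a designated part of the network to deliver a signal that is doubly exponential in $\alpha$. Since weights and activations are bounded, this takes doubly exponentially many neurons, and we supply exactly as many as are needed. Each of them represents a set in a SET SPLITTING instance and can deliver its share only if that set is split.

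**Related Work.** The closest work is that of Ganian et al. (2026). Their lower bounds are proved for $d=2$, and each needs a large value of $\alpha$ or $\omega$. Doron-Arad (2025) and Doron-Arad & Mossel (2026) study other discrete training models, without parameterizing by dimension. SET SPLITTING was used for training hardness by Blum & Rivest (1992). Our layout of element and set neurons resembles the layout of literal and clause neurons in Ganian et al. (2026, Theorem 4).

Forcing large weights is a classical topic. Håstad (1994) and Alon & Vũ (1997) did so for threshold gates, and the first lower bound in our Theorem 5 transfers the argument of Alon and Vũ to quantized networks. Podolskii (2013) forces doubly exponential weights in polynomial threshold functions by accumulating growth along a walk through a grid. Our multiplication chain follows the same idea.

Doubly exponential ETH lower bounds are known for several problems in NP (Cygan et al., 2016; Foucaud et al., 2024). Triply exponential ones are rarer. Examples are choosability deletion (Marx & Mitsou, 2016) and multi-stage integer programming (Hunkenschröder et al., 2024), where the proof also folds long doubling chains into a small parameter. We know of no earlier bound of this kind for neural network training.

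## 2 Preliminaries

We use the model of Ganian et al. (2026). For $d\ge2$, put $m=\lfloor d/2\rfloor$ and $\mu=\lfloor (d-1)/2\rfloor$. The domain is the integer interval $\mathbb Z_d=\{-\mu,\dots,m\}$, and the activation function is $\rho(u)=\min\{m,\max\{0,u\}\}$. Note that $1\le\mu\le m$ for $d\ge3$.

An *architecture* of *depth* $h$ is a directed graph with layers $0,\dots,h+1$ in which every arc leads from one layer to the next. Its sources form layer $0$ and are the *inputs*. Its sinks form layer $h+1$ and are the *outputs*. A *network* assigns a weight in $\mathbb Z_d$ to each arc and a bias in $\mathbb Z_d$ to each non-input neuron. The inputs take their values from a vector in $\mathbb Z_d^\alpha$, and every other neuron $v$ has the value
$$g_v=\rho\Big(\sum_{uv\in E(G)}\mathtt{weight}(uv)\,g_u-\mathtt{bias}(v)\Big).$$
The argument of $\rho$ is the *pre-activation* of $v$.

A *data point* $x\mapsto y$, with $x\in\mathbb Z_d^\alpha$ and $y\in\mathbb Z_d^\omega$, is missed if the output on $x$ differs from $y$. The *error* is the number of missed points. We write $p\le d^\alpha$ for the number of distinct input vectors in $\mathcal D$. The *activation vector* of a neuron lists its values on these $p$ vectors. Its *non-zero indegree* counts its incoming arcs of non-zero weight.

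**Parameterized Complexity.** A problem is FPT w.r.t. a parameter $k$ if it is solvable in time $f(k)n^{\mathcal O(1)}$ for a computable $f$. ETH (Impagliazzo & Paturi, 2001) implies that no NP-hard problem can be solved in time $2^{n_0^{o(1)}}$ on instances of size $n_0$. This is the only consequence of ETH that we use. We reduce from two NP-hard problems (Garey & Johnson, 1979, SP4 and LO4):

- SET SPLITTING: given a family $\mathcal F$ of non-empty sets with union $U$, color $U$ with two colors so that every set contains both.
- POSITIVE 1-IN-3-SAT: given triples of Boolean variables, make exactly one variable of every triple true.

**Anti-Hadamard Matrices.** Let $\chi(\nu)$ be the largest absolute value of an entry of $A^{-1}$, over all invertible $A\in\{0,1\}^{\nu\times\nu}$. Alon & Vũ (1997) proved that
$$\chi(\nu)=\nu^{(1/2+o(1))\nu}.\tag{1}$$
Only Theorems 3 and 5 use this result.

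## 3 Lower Bounds for $d$-QNNT

Throughout this section, $d\ge3$. Lemma 1 turns linear constraints into training instances, and Lemma 2 encodes SET SPLITTING in a part of the architecture. Lemmas 3 and 4 then force all of that part to be used.

A *core* with $h$ layers is a layered graph $K$ with a single source $z$ in layer $0$ and all sinks in layer $h$. We call the sinks *terminals*. Given a network over $K$ and a *coefficient* $\beta_v\in\mathbb Z_d$ for each terminal $v$, we say that $K$ *produces* the function
$$\Phi(z)=\sum_{v\text{ terminal}}\beta_v\big(g_v(z)-g_v(0)\big),\qquad z\in\mathbb Z_d .$$
It does so *cleanly* if $g_v(0)=0$ for every terminal $v$.

Let $Q=\{0,1\}$ if $h=1$, and let $Q=\mathbb Z_d$ if $h\ge2$. A *table system* has an *address length* $k\ge0$ and sets $S_1,\dots,S_r$ with union $[k]$. *Table* $j$ contains one integer unknown $y_j[a]$ for each $a\in Q^{S_j}$. If $S_j=\emptyset$, its only unknown is called a *scalar*. Each constraint is given by an *address* $x\in Q^k$, a set $J\subseteq[r]$ and a value $z\in\mathbb Z_d$, and it has one of the forms
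$$\sum_{j\in J}y_j[x|_{S_j}]+\Phi(z)=0\qquad\text{or}\qquad\sum_{j\in J}y_j[x|_{S_j}]+\Phi(z)\le-1 .$$
Since $\Phi(0)=0$, choosing $z=0$ removes the last term.

**Lemma 1.** *Let $K$ be a core with $h\geq1$ layers, let $\Sigma$ be a table system with $q$ constraints, and let $B\ge1$ be an integer. In time polynomial in $|K|$, $r$, $q$, $d$, $(2d)^k$ and $B$, one can construct an instance of $d$-QNNT that contains $K$ and has depth $h$, $\alpha=k+r+2$, $\omega=1$ and $\ell=0$. It has at most $4q$ data points, and at most $2q+2$ if $k=0$. Moreover:*

*(a) In every zero-error network, $K$ produces a function $\Phi$ for which $\Sigma$ has an integer solution. The coefficients are the weights from the terminals to the output.*

*(b) If $K$ cleanly produces a function $\Phi$ for which $\Sigma$ has an integer solution with entries in $[-B,B]$, then a zero-error network exists.*

*Proof.* **Construction.**

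*Description of the architecture.* We create *address inputs* $x_1,\dots,x_k$, *selector inputs* $s_1,\dots,s_r$, the core input $z$, and one more input $\tau$. We join every terminal of $K$ to the output, and we join $\tau$ to the output by a path with $h$ hidden neurons.

For each table $j$, let $W_j=\{x_i:i\in S_j\}\cup\{s_j\}$, and create $M=4(2d)^kB$ disjoint *cells*.

- If $h=1$, a cell is a single neuron with arcs from all inputs in $W_j$.
- If $h\ge2$, a cell has one first-layer neuron for each input in $W_j$, fed by that input alone. These neurons feed one second-layer neuron, from which a path continues to layer $h$.

The last neuron of each cell is joined to the output.

*Description of the data set.* We write input vectors as $(x,s,z,\tau)$. To *pin* a triple $(x,s,z)$ means to include the two points
$$(x,s,z,0)\mapsto0\qquad\text{and}\qquad(x,s,z,1)\mapsto1 .$$
For each constraint $(x,J,z)$, we pin $(x,\mathbf 0,0)$. If the constraint is an equation, we also pin $(x,\mathbf 1_J,z)$, where $\mathbf 1_J$ is the indicator vector of $J$. If it is an inequality, we include $(x,\mathbf 1_J,z,1)\mapsto0$. Repeated points are kept only once.

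**Correctness.** (a) In any network, the pre-activation of the output has the form
$$P(x,s,z,\tau)=\sum_{j\in[r]}f_j(x|_{S_j},s_j)+\Phi(z)+\psi(\tau).$$
Here $f_j$ is the integer contribution of the cells of table $j$. The function $\psi$ is the contribution of the path from $\tau$ plus a constant, so $|\psi(1)-\psi(0)|\le m^2$.

If the error is zero, then every pinned triple satisfies $P(x,s,z,1)=1$. For $m\ge2$, this holds because $\rho(u)=1$ only for $u=1$. For $m=1$, it holds because $P(x,s,z,0)\le0$ and $P(x,s,z,1)\ge1$ differ by at most $1$.

Put $y_j[a]=f_j(a,1)-f_j(a,0)$. The left-hand side of a constraint $(x,J,z)$ then equals
$$P(x,\mathbf 1_J,z,1)-P(x,\mathbf 0,0,1)=P(x,\mathbf 1_J,z,1)-1 .$$
This is $0$ for an equation and at most $-1$ for an inequality.

(b) Fix a table $j$. On the data, the inputs $W_j$ take values $w$ in the box $X=Q^{S_j}\times\{0,1\}$. For each $u\in X$, a cell can compute the indicator of the coordinatewise inequality $w\le u$, namely as
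$$\rho\Big(1-\sum_{i:\,u_i=0}w_i\Big)\ \text{ if }h=1,\qquad\rho\Big(1-\sum_i\rho(w_i-u_i)\Big)\ \text{ if }h\ge2 .$$
All weights and biases used here lie in $\mathbb Z_d$. Paths copy values by using weight $1$ and bias $0$.

Let $f(a,s_j)=s_j\,y_j[a]$ on $X$, and let $f=0$ outside $X$. For $u\in X$, define
$$\gamma_u=\sum_{e\in\{0,1\}^{W_j}}(-1)^{|e|}f(u+e),$$
where $|e|$ counts the ones in $e$. Telescoping in each coordinate gives $f(w)=\sum_{u\in X,\,u\ge w}\gamma_u$ for all $w\in X$. Also, $\sum_u|\gamma_u|\le2d^k\cdot2^{k+1}B=M$. We therefore let $|\gamma_u|$ cells compute the indicator of $w\le u$ and give each of them the outgoing weight $\operatorname{sign}(\gamma_u)$. Unused cells get outgoing weight $0$.

Finally, we configure $K$ to produce $\Phi$ cleanly, copy $\tau$ to the output, and set the output bias to $0$. This yields $P=\sum_js_j\,y_j[x|_{S_j}]+\Phi(z)+\tau$, which fits every data point. □

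Next, we define the core. Let $(U,\mathcal F)$ be a SET SPLITTING instance, let $N\ge|\mathcal F|$, and let $h\ge2$. We repeat sets until there are exactly $N$. The core $K_N$ has one *element neuron* in layer $1$ for each element, fed by $z$. It has one *set neuron* in layer $2$ for each of the $N$ sets, fed by the elements of that set. From each set neuron, a private path continues to layer $h$. Thus $K_N$ has $N$ terminals.

**Lemma 2.** *(a) If $K_N$ produces a function $\Phi$ with*
$$\Phi(m)-\Phi(m-1)\ge Nm^2\quad\text{and}\quad\Phi(-\mu)-\Phi(1-\mu)\ge Nm^2,$$
*then $(U,\mathcal F)$ is a yes-instance and all $N$ coefficients are non-zero.*

*(b) If $(U,\mathcal F)$ is a yes-instance, then $K_N$ cleanly produces the function that equals $Nm^2$ on $\{-\mu,m\}$ and $0$ elsewhere.*

*Proof.* (a) Call an element *upper* if its neuron takes different values at $m-1$ and $m$. Call it *lower* if its neuron takes different values at $-\mu$ and $1-\mu$.

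No element is both. Indeed, suppose that $g(z)=\rho(wz-b)$ changes at both ends of the domain. Then $w\ne0$. As $g$ is monotone and $1-\mu\le m-1$, both $g(1-\mu)$ and $g(m-1)$ lie strictly between $0$ and $m$. Neither value is clipped, so they differ by $|w|(m+\mu-2)\ge m-1$. But two integers strictly between $0$ and $m$ differ by at most $m-2$.

Each terminal contributes at most $m^2$ to either difference in the statement, so each contributes exactly $m^2$ to both. In particular, its coefficient is non-zero. The value of a terminal is determined by the element neurons of its set. Hence every set contains an upper and a lower element. Coloring the upper elements red and all others blue splits every set.

(b) Red elements compute $\rho(z-(m-1))$, which is the indicator of $z=m$. Blue elements compute $\rho(-z-(\mu-1))$, which is the indicator of $z=-\mu$. Set neurons use weights $m$ and bias $0$, and the paths copy. Every terminal now has value $m$ on $\{-\mu,m\}$ and $0$ elsewhere, including at $z=0$. We set all coefficients to $m$. □

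It remains to force the two large differences with few inputs. An *amplifier* with *gain* $T$ and *bound* $B$ is a table system that consists of equations with $z=0$ and has a distinguished unknown $y^*$ such that:

- $T$ divides $y^*$ in every integer solution;
- some integer solution has $y^*=-T$ and all entries in $[-B,B]$.

**Lemma 3.** *Take an amplifier with gain $Nm^2$ and bound $B$, and add the five constraints*
$$y^*\le-1,\quad y^*+\Phi(m)=0,\quad y^*+\Phi(-\mu)=0,\quad\Phi(m-1)=0,\quad\Phi(1-\mu)=0 .$$
*The instance obtained by applying Lemma 1 to this system and $K_N$ is a yes-instance if and only if $(U,\mathcal F)$ is. In every zero-error network, the output has non-zero indegree at least $N$.*

*Proof.* $(\Rightarrow)$ Lemma 1(a) gives an integer solution. In it, $y^*$ is a negative multiple of $Nm^2$, so Lemma 2(a) applies. This also proves the claim about the indegree.

$(\Leftarrow)$ The function from Lemma 2(b) and the amplifier solution with $y^*=-Nm^2$ satisfy all constraints. Now apply Lemma 1(b). □

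**Lemma 4.** *Let $t\ge2$, $c\ge1$, $\kappa\ge2$ and $1\le R<d^{c(t-1)}$ be integers. There is an amplifier over $Q=\mathbb Z_d$ with address length $ct$, with $\kappa t$ tables and $\kappa R$ equations, and with gain and bound $\kappa^{R-1}$. It can be constructed in time polynomial in $d^{ct}$ and $\kappa$.*

*Proof.* **Construction.** We split an address into $t$ blocks $x^{(0)},\dots,x^{(t-1)}$, each from the alphabet $\Gamma=\mathbb Z_d^c$. A *line in direction $j$* is a set of addresses obtained by fixing all blocks except block $j$. For each $j$, we create $\kappa$ tables that read all blocks except block $j$. Thus every line $L$ has its own unknowns $y_{L,1},\dots,y_{L,\kappa}$. An equation at address $x$ may sum any unknowns of the $t$ lines through $x$.

Let $\sigma_0\sigma_1\cdots$ be a de Bruijn sequence of order $t-1$ over $\Gamma$. This means that the windows $(\sigma_i,\dots,\sigma_{i+t-2})$ for $0\le i<|\Gamma|^{t-1}$ are pairwise distinct. Such a sequence exists and can be read off an Euler tour (van Aardenne-Ehrenfest & de Bruijn, 1951). For $0\le i\le R$, define
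$$L_i=\{x:\ x^{(j\bmod t)}=\sigma_j\text{ for all }i\le j\le i+t-2\}.$$
This is a line in direction $(i-1)\bmod t$. The lines are pairwise distinct, since $L_i=L_{i'}$ would imply $i\equiv i'\pmod t$ and then equality of the two windows.

The lines $L_i$ and $L_{i+1}$ have different directions. They meet at the address with $x^{(j\bmod t)}=\sigma_j$ for $i\le j\le i+t-1$. For each $0\le i<R$, we impose at this address the equations
$$y_{L_{i+1},e}+\sum_{e'\in[\kappa]}y_{L_i,e'}=0\qquad(e\in[\kappa]).$$
We set $y^*=y_{L_R,1}$.

**Correctness.** Put $\eta=-\sum_ey_{L_0,e}$. By induction, the equations hold exactly when $y_{L_i,e}=(-\kappa)^{i-1}\eta$ for all $i\in[R]$ and $e\in[\kappa]$. Hence $\kappa^{R-1}$ divides $y^*$.

Since the lines are distinct, we may set $y_{L_0,1}=\pm1$, define the unknowns of $L_1,\dots,L_R$ by this formula with $\eta=\mp1$, and set all other unknowns to $0$. One of the two signs gives $y^*=-\kappa^{R-1}$, and no entry is larger in absolute value. □

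We can now prove our main result.

**Theorem 1.** *Fix $d\ge3$ and $h\ge2$. Then $d$-QNNT is NP-hard on instances of depth $h$ with $\omega=1$, $\ell=0$, $|\mathcal D|=\mathcal O(\log n)$ and $\alpha\le(1+o(1))\log_d\log n$. Unless ETH fails, there is no $\varepsilon\in(0,1)$ for which these instances can be solved in time $2^{2^{(d-\varepsilon)^\alpha}}n^{\mathcal O(1)}$.*

*Proof.* Consider a SET SPLITTING instance of size $n_0\geq|\mathcal F|$. Let $R\ge3$ be minimal such that the integer $N=(2m)^{R-1}/m^2$ is at least $n_0$. Then $N=\mathcal O(n_0)$ and $R=\mathcal O(\log n_0)$. Let $t\ge2$ be minimal with $d^{t(t-1)}>R$, so that $(t-1)(t-2)\le\log_dR$.

Lemma 4 with $c=t$ and $\kappa=2m$ gives an amplifier with gain and bound $Nm^2$. Lemma 3 then gives an equivalent training instance with $\mathcal O(R)$ data points and
$$\alpha=t^2+2mt+2=(t-1)(t-2)+(2m+3)t\le(1+o(1))\log_d\log n_0 .$$
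Since $(2d)^{t^2}$ is polylogarithmic in $n_0$, the reduction takes polynomial time. As $n\ge N\ge n_0$, the first claim follows.

Finally, $(d-\varepsilon)^\alpha\le(\log n_0)^{\log_d(d-\varepsilon)+o(1)}=o(\log n_0)$. An algorithm with the stated running time would therefore solve SET SPLITTING in time $2^{n_0^{o(1)}}$. □

The long chain can also be obtained from high precision instead of high dimension.

**Theorem 2.** *Let $d=2^b$ be part of the input. Unless ETH fails, $d$-QNNT cannot be solved in time $2^{2^{o(2^b)}}n^{\mathcal O(1)}$, even if $\alpha=8$, $\omega=1$, $h=2$ and $\ell=0$.*

*Proof.* Given a SET SPLITTING instance of size $n_0$, let $d\ge4$ be the least power of two for which the integer $N=2^d/d^2$ is at least $n_0$. Then $d=\mathcal O(\log n_0)$ and $N=n_0^{\mathcal O(1)}$.

Apply Lemma 4 with $t=\kappa=2$, $c=1$ and $R=d-1$. The gain is $2^{d-2}=Nm^2$. In polynomial time, Lemma 3 gives an equivalent instance with $\alpha=2+4+2$. On this instance, the stated running time is $2^{n_0^{o(1)}}$. □

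A different amplifier economizes on data points instead of inputs.

**Theorem 3.** *Fix $d\ge3$ and $h\ge2$. Unless ETH fails, $d$-QNNT cannot be solved in time $2^{p^{o(p)}}n^{\mathcal O(1)}$, even for depth $h$, $\omega=1$ and $\ell=0$.*

*Proof.* Given a SET SPLITTING instance of size $n_0$, let $\nu$ be minimal with $\chi(\nu)\ge n_0$. By (1), $\nu^\nu\le n_0^{2+o(1)}$. Exhaustive search in time $2^{\mathcal O(\log^2n_0)}$ finds $\nu$, an invertible $A\in\{0,1\}^{\nu\times\nu}$, and indices $i,j$ with $|(A^{-1})_{ij}|\ge n_0$.

We use address length $0$ and scalars $y_0,\dots,y_\nu$, subject to
$$A(y_1,\dots,y_\nu)^{\mathsf T}+y_0\mathbf e_j=0,$$
where $\mathbf e_j$ is the $j$-th unit vector. All coefficients are $0$ or $1$, so this is a table system. Its integer solutions are the integer multiples of a single vector $v$ with $v_0\ne0$. Put $N=|v_i|=|v_0|\cdot|(A^{-1})_{ij}|\ge n_0$. By Cramer's rule, all entries of $v$ have absolute value at most $\nu!$.

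We add scalars $w_1,\dots,w_{m^2}$ and $y^*$, with the equations $w_e+y_i=0$ for all $e$ and $y^*+\sum_ew_e=0$. They force $y^*=m^2y_i$. We obtain an amplifier with gain $Nm^2$ and bound $m^2\nu!=n_0^{\mathcal O(1)}$.

Lemma 3 yields an equivalent instance of polynomial size with $p\le2\nu+\mathcal O(1)$. Hence $p^{o(p)}=n_0^{o(1)}$, and the claim follows. □

We now turn to the treewidth algorithms of Ganian et al. (2026, Theorems 5 and 6). For fixed $d$, their running times are at most $2^{2^{\mathcal O(\alpha+\mathsf{tw}+\omega)}}n^{\mathcal O(1)}$ and $2^{2^{\mathcal O(\alpha+\mathsf{tw}+\ell)}}n^{\mathcal O(1)}$. One hidden layer suffices to match both.

**Theorem 4.** *Fix $d\ge3$. Unless ETH fails, $d$-QNNT cannot be solved in time $2^{2^{o(\alpha)}}n^{\mathcal O(1)}$, even if $h=1$, $\omega=1$, $\ell=0$ and $\mathsf{tw}\le\alpha+1$.*

*Proof.* We reduce from a POSITIVE 1-IN-3-SAT instance of size $n_0$.

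**Construction.** The core is a single neuron fed by $z$. We name the variables by distinct binary strings of length $\lceil\log_2n_0\rceil$. An address consists of three strings of this length. For $j\in[3]$, table $y_j$ reads the $j$-th string. Table $y_4$ reads the first string. We add scalars $w_0,\dots,w_{4m^2}$ and $\theta$, and impose:

1. $w_0+w_i=0$ for all $i\in[4m^2]$, as well as $w_1\le-1$ and $w_1+\dots+w_{m^2}+\Phi(m)=0$;
2. $\theta+w_1+w_2+w_3+w_4=0$;
3. for each variable $u$, at address $(u,u,u)$: $y_1[u]\le-1$, and $y_4[u]+y_j[u]=0$ for all $j\in[3]$;
4. for each triple $(u,u',u'')$, at that address: $y_1[u]+y_2[u']+y_3[u'']+\theta=0$.

Lemma 1 with $B=4$ gives, in polynomial time, an instance with $\alpha=\mathcal O(\log n_0)$. Deleting its inputs and its output leaves no arcs, so $\mathsf{tw}\le\alpha+1$.

**Correctness.** We show that the triples are satisfiable if and only if a zero-error network exists.

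$(\Rightarrow)$ Let the core compute $\rho(z)$ with coefficient $m$, so that it cleanly produces a function with $\Phi(m)=m^2$. Set $w_0=1$, all other $w_i=-1$, and $\theta=4$. For $j\in[3]$, set $y_j[u]=-2$ if $u$ is true and $y_j[u]=-1$ otherwise. Set $y_4[u]=-y_1[u]$, and set unused entries to $0$. Lemma 1(b) applies.

$(\Leftarrow)$ Take the solution from Lemma 1(a). A single terminal gives $\Phi(m)\le m^2$, so item 1 forces $w_i=-1$ for all $i\geq1$. Hence $\theta=4$. By item 3, $y_1[u]=y_2[u]=y_3[u]\le-1$ for each variable $u$. By item 4, the three values in each triple are $-2,-1,-1$ in some order. Making the variables with value $-2$ true satisfies all triples.

An algorithm with the stated running time would decide the instance in time $2^{n_0^{o(1)}}$. □

Our last lower bound is unconditional. Let $\Delta_d(p)$ be the least number such that every yes-instance with $\ell=0$ and $p$ distinct input vectors has a solution whose non-zero indegrees are all at most $\Delta_d(p)$.

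**Theorem 5.** *Fix $d\ge3$. Then $\Delta_d(p)=p^{(1/2+o(1))p}$, and the lower bound holds already for $h=\omega=1$. Moreover, for all large $\alpha$ there is a yes-instance with at most $\alpha$ inputs, $h=2$, $\omega=1$ and $\ell=0$ in which every solution has a neuron of non-zero indegree at least $2^{d^{\alpha-\mathcal O(\sqrt\alpha)}}$.*

*Proof.* The upper bound on $\Delta_d(p)$ is Lemma 5 below. For the lower bound, let $\nu=p-1$. Choose an invertible $A\in\{0,1\}^{\nu\times\nu}$ and an index $i$ such that row $i$ of $A^{-1}$, written $(\gamma_1,\dots,\gamma_\nu)$, has an entry of absolute value $\chi(\nu)$. Put $\gamma_0=-(\gamma_1+\dots+\gamma_\nu)$.

**Construction.** Let $a_0=\mathbf 0$, and let $a_1,\dots,a_\nu$ be the rows of $A$. The data points are $a_j\mapsto\lambda_j$, where $\lambda_j=m$ if $\gamma_j>0$ and $\lambda_j=0$ otherwise. Each of the $\nu$ inputs feeds $M$ private hidden neurons, for a sufficiently large $M$, and all hidden neurons feed the output.

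**Correctness.** On Boolean vectors, the output's pre-activation is an affine function $P(x)=\theta+\langle y,x\rangle$. The affine function with $P(a_j)=|\det A|\,\lambda_j$ for all $j$ has integer coefficients and fits the data. For large $M$, it is realized by hidden neurons that copy their input or are constantly $1$, with outgoing weights in $\{-1,0,1\}$. So we have a yes-instance.

In any solution, $P(a_j)\ge m$ if $\gamma_j>0$, and $P(a_j)\le0$ otherwise. Since $Ay=(P(a_j)-P(a_0))_{j\in[\nu]}$ and $\sum_{j=0}^\nu\gamma_j=0$, we get
$$y_i=\sum_{j=0}^\nu\gamma_jP(a_j)\ \ge\ m\sum_{j:\,\gamma_j>0}\gamma_j\ \ge\ m\max_j|\gamma_j|\ \ge\ m\,\chi(\nu).$$
Each hidden neuron contributes at most $m^2$ to $y_i$. The output therefore has non-zero indegree at least $\chi(p-1)/m$, and (1) gives the lower bound.

For the last claim, let $t$ be maximal with $t^2+2mt+2\le\alpha$. Apply Lemma 4 with $c=t$, $\kappa=2m$ and $R=d^{t(t-1)}-1$. Then apply Lemma 3 to a family consisting of one two-element set. The resulting yes-instance forces non-zero indegree at least $(2m)^{R-1}/m^2\ge2^{R-1}$, and $t(t-1)=\alpha-\mathcal O(\sqrt\alpha)$. □

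## 4 Fixed-Parameter Tractability

We now prove the matching upper bounds. All algorithms in this section minimize the error, so $\ell$ is arbitrary. We begin by sharpening the sparsity lemma of Ganian et al. (2026, Lemma 1). We keep their use of unit vectors to account for clipping, but replace Steinitz' Lemma by a standard cone decomposition from integer programming (see Cook et al., 1986).

**Lemma 5.** *Let $d\geq2$. Given a network and $p$ input vectors, one can set weights to zero so that all activation vectors are preserved and every non-zero indegree is at most $p^{p/2}d^{\mathcal O(p)}$.*

*Proof.* We treat each neuron separately. Let $b$ be its bias, $u\in\mathbb Z^p$ its vector of pre-activations, and $a$ its activation vector. Form a multiset consisting of:

- the weighted activation vector of each in-neighbor;
- the *anchor* $-b\mathbf 1-a$;
- $|u_j-a_j|$ copies of $\operatorname{sign}(a_j-u_j)\,\mathbf e_j$ for each $j\in[p]$.

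These vectors sum to zero, and their entries have absolute value at most $W=2m^2$. Let $\mathcal M$ be a smallest zero-sum submultiset that contains the anchor. We set to zero the weights of all in-neighbors whose vectors were not selected. Each new pre-activation $u'_j$ lies between $a_j$ and $u_j$. Since $\rho$ is monotone and $\rho(a_j)=\rho(u_j)=a_j$, the activation vector is unchanged.

It remains to bound $|\mathcal M|$. Let $Y$ be the matrix whose columns are the distinct vectors of $\mathcal M$, and let $\lambda$ list their multiplicities. There are at most $(2W+1)^p$ columns. By Carathéodory's theorem, $\lambda$ is a non-negative combination of generators of at most $(2W+1)^p$ extreme rays of the cone $\{\xi\ge0:Y\xi=0\}$.

Each extreme ray is supported on a minimal dependent set of columns, and hence on at most $p+1$ columns. By Cramer's rule and Hadamard's inequality, we can choose an integer generator with entries at most $(W\sqrt p)^p$. If some generator $\xi$ had a coefficient larger than $1$, then $\lambda-\xi$ would be a positive integer vector in the kernel of $Y$. This would contradict the minimality of $\mathcal M$. Therefore
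$$|\mathcal M|\le(2W+1)^p(p+1)(W\sqrt p)^p=p^{p/2}d^{\mathcal O(p)}.\qquad\square$$

At bounded depth, a sparse network uses few neurons, and these can be found by color coding (Alon et al., 1995).

**Lemma 6.** *Let $h\ge1$ and $\Delta\ge2$. Suppose that some network of minimum error has all non-zero indegrees at most $\Delta$, and that a given set $\Lambda\subseteq\mathbb Z_d^p$ contains all its activation vectors. Then a network of minimum error can be found in time $(d|\Lambda|)^{\mathcal O(\omega\Delta^h)}n^{\mathcal O(1)}$.*

*Proof.* Fix such a network. Call a non-input neuron *relevant* if it is an output or reaches an output along arcs of non-zero weight. There are at most $\omega(1+\Delta+\dots+\Delta^h)\le2\omega\Delta^h$ relevant neurons.

Naor et al. (1995) construct, in time $2^{\mathcal O(k)}L^{\mathcal O(1)}$, a family of binary strings of length $L$ that shows every pattern on every set of at most $k$ positions. We encode members of $\Lambda$ by $\lceil\log_2|\Lambda|\rceil$ bits. This gives $(2|\Lambda|)^{\mathcal O(\omega\Delta^h)}n^{\mathcal O(1)}$ labelings of the non-input neurons by $\Lambda$. One of them is *good*, meaning that it labels every relevant neuron by its activation vector in the fixed network.

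For each labeling, we build a network layer by layer. Inputs are labeled by their activation vectors and declared *ready*. Another neuron becomes ready if some bias, together with non-zero weights on at most $\Delta$ ready in-neighbors, makes its activation vector equal to its label. In that case we make such a choice. All other weights and biases are zero.

Ready in-neighbors with equal labels are interchangeable in this test. It thus suffices to try all biases and all sequences of at most $\Delta$ label–weight pairs, and to check that enough ready in-neighbors of each label exist. This takes time $(d|\Lambda|)^{\mathcal O(\Delta)}n^{\mathcal O(1)}$.

Under a good labeling, all relevant neurons become ready, by induction on the layer. The outputs then agree with those of the fixed network. We evaluate every constructed network and return the best one. □

**Theorem 6.** *For all $d\ge2$ and $h\ge1$, $d$-QNNT can be solved in time $2^{\omega(dp)^{\mathcal O(hp)}}n^{\mathcal O(1)}$, where the hidden constants are absolute. In particular, it is FPT w.r.t. $\alpha+\omega+h$ for fixed $d$.*

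*Proof.* Apply Lemma 6 with $\Lambda=\mathbb Z_d^p$ and the bound $\Delta=(dp)^{\mathcal O(p)}$ from Lemma 5. For the last claim, recall that $p\le d^\alpha$. □

For $\omega=1$ and fixed $d$ and $h$, the parameter dependence is $2^{p^{\mathcal O(p)}}\le2^{2^{\mathcal O(\alpha d^\alpha)}}$. This matches Theorems 3 and 1. For $\omega=1$, fixed $\alpha$ and $h$, and $d=2^b$, it is $2^{2^{2^{\mathcal O(b)}}}$, so the number of exponentials in Theorem 2 is correct as well.

Finally, we show that the two hypotheses of Theorem 1 are needed.

**Theorem 7.** *For fixed $d$ and $h=1$, $d$-QNNT can be solved in time $2^{2^{\mathcal O(\alpha+\omega)}}n^{\mathcal O(1)}$.*

*Proof.* Hidden neurons with the same in- and out-neighbors are interchangeable, and they form at most $2^{\alpha+\omega}$ classes. Each has at most $d^{\alpha+\omega+1}$ *configurations*, that is, choices of its bias and incident weights. By Lemma 5, some optimal network has at most $\omega\Delta$ hidden neurons with a non-zero outgoing weight, where $\log\Delta=\mathcal O(\alpha d^\alpha)$.

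For each class and configuration, we guess how many of these neurons use it. We also guess the output biases, and give all other hidden neurons outgoing weights $0$. There are at most $d^\omega(\omega\Delta+1)^{2^{\alpha+\omega}d^{\alpha+\omega+1}}=2^{2^{\mathcal O(\alpha+\omega)}}$ guesses. We evaluate those that respect the class sizes and return the best. □

**Theorem 8.** *For fixed $h\ge1$, $2$-QNNT can be solved in time $2^{\omega\cdot\mathrm{poly}(\alpha)}n^{\mathcal O(1)}$.*

*Proof.* For $d=2$, a neuron with bias $b\in\{0,1\}$ has value $1$ exactly when at least $b+1$ of its weight-one in-neighbors do. Every neuron therefore computes a monotone function on $\{0,1\}^\alpha$. By induction, the minimal vectors on which a neuron of layer $i$ has value $1$ contain at most $2^i$ ones.

Let $\mathcal B$ be the set of vectors with at most $2^{h+1}$ ones, so that $|\mathcal B|\le(\alpha+1)^{2^{h+1}}$. Each neuron computes the indicator of the upward closure of a subset of $\mathcal B$. Restricting these functions to the data gives a set $\Lambda$ of size at most $2^{|\mathcal B|}$ that contains all activation vectors.

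Now consider a neuron with bias $b$ in an optimal network. For each $x\in\mathcal B$ on which it has value $1$, mark $b+1$ incoming arcs that witness this. Set all unmarked weights to zero. The new function is monotone, is nowhere larger than the old one, and agrees with it on $\mathcal B$. Hence the two functions are equal. Doing this for every neuron shows that Lemma 6 applies with $\Delta=2|\mathcal B|$. □

## 5 Concluding Remarks

Depth can replace treewidth when quantized training is also parameterized by the input and output dimensionality. Under ETH and for $d\ge3$, this replacement costs exactly one more exponential. The cause is the size of the sparsity bound: a neuron may need doubly exponentially many in-neighbors, and each of them can impose its own constraint on the preceding layer. Networks over $\{0,1\}$ of fixed depth avoid this because they are monotone and have thresholds of at most two.

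Our lower bounds use architectures that are not fully connected, and our algorithms do not address unbounded depth. It would be interesting to find the optimal dependence on $\alpha$ for fully connected networks of fixed depth. Another question is the exact constant in the top exponent for one hidden layer, which Theorems 4 and 7 leave undetermined.
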